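\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}

\def\N{{\mathbb{N}}}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wcol}{wcol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Rank theorem and loss of memory]{Rank theorem on bounded processes and loss of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank theorem in Banach spaces requires complements for the kernel and the image of the differential. We study this requirement for finite-range constraints on bounded processes with finite-dimensional values. Suppose that one binary shock is observed at each date, and that the oldest shock is forgotten at the dates of a set $\Phi$. We prove that a closed image always yields the two complements if and only if $\Phi$ is cofinite or has upper Banach density zero. For every other $\Phi$ we construct a one-step quadratic constraint, with surjective differential, whose zero set is not a $C^1$ submanifold. For surjective differentials, the positive result extends to the graphs of bounded degree with subexponential weak colouring numbers, and no exponential rate can be allowed.
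\end{abstract}
\maketitle
Classification MSC 2020: 49K27, 46B25, 47J07, 05C63.

\section{Introduction}
In \cite{Bl2}, Blot applies his infinite-dimensional rank theorem \cite{Bl1} to constraints $g_t(x_t)=0$ on bounded sequences. This theorem needs the differential to \emph{split}, that is, to have a complemented kernel and a closed complemented image. When $x_t$ and $g_t(x_t)$ lie in fixed finite-dimensional spaces, a closed image is enough, because orthogonal complements can be chosen date by date (\cite{Bl2}, Lemma 5.3 and Proposition 5.8). We ask how far this extends to constraints which couple neighbouring variables, as in
\[
(P)
\left\{
\begin{array}{rl}
{\rm Maximize} & \Psi(x)\\
{\rm subject\; to}& x\in\ell^\infty(V,\R^p)\\
{\rm and}& \forall v\in V,\ g_v\big(x_v,(x_w)_{w\ {\rm successor\ of}\ v}\big)=0.
\end{array}
\right.
\]
Here $V$ is the set of the possible states of information at all dates, for instance an event tree. The answer depends on the rate at which information is lost.
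\vskip1mm\noindent
Firstly, in Section 3, we state the rank theorem and reduce splitting to an inequality for vector-valued sequences.
\vskip1mm\noindent
Secondly, in Section 4, we prove that finite-range operators with closed image split on every tree of bounded degree, and more generally when histories merge at a subexponential rate. Here and below, the values at each vertex lie in fixed finite-dimensional spaces.
\vskip1mm\noindent
Thirdly, in Section 5, we prove that surjective finite-range operators split on every graph of bounded degree with subexponential weak colouring numbers. This covers the planar graphs and the hyperbolic graphs of bounded degree. The closest results that we know \cite{ABK,Te,SS} require a doubling index set and go through $\ell^2$, a method which breaks down on trees.
\vskip1mm\noindent
Fourthly, in Section 6, we construct the counterexample. The decision maker sees one binary shock per date and forgets the oldest one at the dates of a set $\Phi$. If the length of the memory is unbounded and $\Phi$ has positive upper Banach density, we obtain a quadratic constraint as in $(P)$ whose differential is everywhere surjective and whose zero set is not a $C^1$ submanifold. So the conclusion of the rank theorem fails, and not only its hypothesis.
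\vskip1mm\noindent
Lastly, in Section 7, we deduce the exact list of the sets $\Phi$ for which the splitting hypothesis can be dropped.

\section{Notation}
All spaces are real, $\N_*:=\N\setminus\{0\}$ and $[q]:=\{1,\dots,q\}$.

For a bounded operator $T$ between Banach spaces, $c(T)$ is the infimum of the numbers $c$ such that each $y\in\Ima T$ has a preimage of norm at most $c\|y\|$. It is finite if and only if $\Ima T$ is closed, and this holds if and only if $\Ima T^*$ is closed.

A Banach space is \emph{injective} when it is complemented in every Banach space containing it. The spaces $\ell^\infty(I)$ are injective, and injectivity passes to isomorphic copies and to complemented subspaces.

The letter $E$ always denotes a finite-dimensional normed space. For $x\in\ell^1(I,E)$ and $A\subset I$ we write $\|x\|_A:=\sum_{i\in A}\|x_i\|$ and $\|x\|:=\|x\|_I$. The sequence $1_Ax$ equals $x$ on $A$ and $0$ elsewhere.

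$\Gamma$ is a graph with countable vertex set $V$, path distance $d$, and degrees bounded by some $D\ge2$. We give $\R^p$ and $\R^q$ the maximum norm. An operator $T:\ell^\infty(V,\R^p)\to\ell^\infty(V,\R^q)$ is \emph{local}, of range $\rho\in\N_*$, when
\[
(Tz)_v=\sum_{d(v,w)\le\rho}T_{vw}z_w\quad\text{with}\quad\sup_{v,w}\|T_{vw}\|<\infty .
\]
To a local operator $T$ we attach the sets $I:=V\times[q]$ and $J:=V\times[p]$, and the transposed matrix
\[
U=(u_{ji}):\ell^1(I)\to\ell^1(J),\qquad U^*=T,\qquad Q:=\Ima U .
\]
The elements of $I$ are the \emph{columns} and those of $J$ are the \emph{rows}. The row $j$ \emph{meets} the column $i$ when $u_{ji}\ne0$. Two columns are \emph{linked} when some row meets both. In that case their vertices are joined by a walk of length at most $2\rho$, each point of which is within distance $\rho$ of one of the two ends. The matrix $U$ also acts from $\ell^1(I,E)$ into $\ell^1(J,E)$, with norm at most $\|T\|$.

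In proofs, $C$ is a constant which depends only on $\Gamma$ and $T$ and may change from line to line.

\section{The rank theorem and the splitting of operators}
In this section we collect the general tools. Let $X$, $Y$ be Banach spaces and let $f$ be a $C^1$ mapping from a neighbourhood of $\hat x\in X$ into $Y$. We call $f$ \emph{linearizable at} $\hat x$ when $\phi^{-1}\circ f\circ\psi=Df(\hat x)$ on the domain of $\psi$, where $\psi$ and $\phi$ are $C^1$ diffeomorphisms from open subsets of $X$ and $Y$ onto neighbourhoods of $\hat x$ and $f(\hat x)$.

The next statement is due to Blot (\cite{Bl1}, and \cite{Bl2}, Theorems 3.1 and 4.1). See \cite{Ma} for another rank theorem in Banach spaces.

\begin{theorem}\label{rank}
Suppose that:
\begin{enumerate}
\item[(a)] $Df(\hat x)$ splits;
\item[(b)] $\Ima Df(\hat x)$ has a topological complement $Y_2$ such that $\Ima Df(x)\cap Y_2=\{0\}$ for all $x$ near $\hat x$.
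\end{enumerate}
Then $f$ is linearizable at $\hat x$. If moreover $\hat x$ is a local maximizer of $\Psi$ on $\{f=0\}$ and $\Psi$ is Fr\'echet differentiable at $\hat x$, then $D\Psi(\hat x)=\lambda\circ Df(\hat x)$ for some $\lambda\in Y^*$.
\end{theorem}

Condition (b) can be expressed without a complement. The resulting form of constant rank, a bound on $c(Df(x))$, is also used in \cite{BKMW}.

\begin{proposition}\label{const}
\begin{enumerate}
\item[(i)] If $Df(\hat x)$ splits and $c(Df(x))$ is bounded near $\hat x$, then {\rm(b)} holds.
\item[(ii)] If $f$ is linearizable at $\hat x$, then, for $x$ near $\hat x$, the numbers $c(Df(x))$ are bounded and the spaces $\Ker Df(x)$ are mutually isomorphic.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $P$ be a projection with kernel $\Ima Df(\hat x)$, let $Y_2:=\Ima P$, and let $c>c(Df(x))$ for all $x$ near $\hat x$. If $y\in\Ima Df(x)\cap Y_2$, write $y=Df(x)h$ with $\|h\|\le c\|y\|$. Then $y=P(Df(x)-Df(\hat x))h$. This forces $y=0$ as soon as $c\|P\|\,\|Df(x)-Df(\hat x)\|<1$.

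(ii) By the chain rule, $Df(x)$ is the composition of $Df(\hat x)$ with two isomorphisms which depend continuously on $x$.
\end{proof}

For $y\in Q\otimes E\subset\ell^1(J,E)$ we use the projective norm
\[
\pi(y):=\inf\Big\{\sum_l\|y_l\|\,\|e_l\|\ :\ y=\sum_l y_l\otimes e_l,\ y_l\in Q,\ e_l\in E\Big\}.
\]
The following lemma is a form of the classical link between projective tensor products and complementation (\cite{Ry}, Chapter 2).

\begin{lemma}\label{crit}
Let $T$ be local with closed image. Suppose that for each $\eta>0$ there is $K$ such that
\begin{equation}\label{ineq}
\pi(Ux)\le K\|Ux\|+\eta\|x\|
\end{equation}
for all $E$ and all finitely supported $x\in\ell^1(I,E)$. Then $T$ splits.
\end{lemma}
\begin{proof}
Take $c>c(U)$ and $\eta:=1/(2c)$. By density, \eqref{ineq} holds on $\ell^1(I,E)$. Each $y\in Q\otimes E$ equals $Ux$ for some $x$ with $\|x\|\le c\,\pi(y)$, as one sees by lifting a nearly optimal representation. Hence $\pi(y)\le2K\|y\|$.

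Let $E$ be a finite-dimensional subspace of $Q^*$. The form $y\otimes e\mapsto e(y)$ on $Q\otimes E$ has norm at most $1$ for $\pi$. By the Hahn--Banach theorem it extends to a form of norm at most $2K$ on $\ell^1(J,E)$. This extension is a linear map $R_E:E\to\ell^\infty(J)$ with $\|R_E\|\le2K$ and $(R_Ee)|_Q=e$. A pointwise weak$^*$ limit along an ultrafilter refining the inclusion order gives a bounded linear map $R:Q^*\to\ell^\infty(J)$ with $(Re)|_Q=e$.

Then $z\mapsto z-R(z|_Q)$ is a projection onto $Q^\perp=\Ker T$. The closed space $\Ima T$ is isomorphic to a complement of $\Ker T$ in $\ell^\infty(J)$. It is therefore injective, hence complemented.
\end{proof}

Passing from scalar to vector-valued estimates costs a factor equal to the dimension. The next lemma allows us to pay only a small factor on a prescribed small subspace.

\begin{lemma}\label{auer}
Let $F,H$ be subspaces of $E$ with $\dim F\le n$ and $\dim H\le N$. Then there is a formula
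\[
e=\sum_{l=1}^{n}\varphi_l(e)\,e_l+\sum_{l=1}^{N}\psi_l(e)\,f_l\qquad(e\in F+H),
\]
where $e_l\in F$, $f_l\in F+H$ and $\varphi_l\in E^*$ have norm at most $1$, and where the $\psi_l\in E^*$ have norm at most $n+1$ and vanish on $F$.
\end{lemma}
\begin{proof}
Take an Auerbach basis $(e_l)$ of $F$ and norm-one extensions $\varphi_l$ of its coordinate forms. Then $P:=\sum\varphi_l(\cdot)e_l$ is a projection onto $F$ with $\|P\|\le n$. Take an Auerbach basis $(f_l)$ of $(1-P)H$ and norm-one extensions $\psi_l'$ of its coordinate forms. Put $\psi_l:=\psi'_l\circ(1-P)$, and complete the two lists with zeros.
\end{proof}

\section{On spaces of bounded processes}
In this section we treat event trees, and more generally graphs in which histories merge slowly.

\begin{definition}
The graph $\Gamma$ is \emph{dated} when each vertex has a date in $\N$, the dates of adjacent vertices differ by at most $1$, and each vertex of date $t\ge1$ has a neighbour of date $t-1$. Consider the connected components of the subgraph induced on the dates $t,\dots,t+r$. We let $b(r)$ be the supremum, over all $t$ and all these components, of the number of vertices of date $t$ in the component.
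\end{definition}

The function $b$ is nondecreasing. A rooted tree, dated by the distance to the root, has $b\equiv1$.

\begin{theorem}\label{dated}
Let $\Gamma$ be a dated graph of bounded degree such that
\[
\liminf_{r\to\infty}\frac1r\log b(r)=0 .
\]
Then every local operator on $\Gamma$ with closed image splits.
\end{theorem}

We fix such an operator $T$, of range $\rho$. For $t\in\Z$, let $I_t$ be the set of the columns whose date lies in $[2\rho t,2\rho(t+1))$; it is empty for $t<0$. The dates of linked columns differ by at most $2\rho$. So we can partition $J$ into sets $J_t$ such that the rows of $J_t$ meet only columns of $I_t\cup I_{t+1}$. We define the \emph{flux} $A_tx:=1_{J_t}U(1_{I_t}x)$. It satisfies
\begin{equation}\label{flux}
U(1_{I_t}x)=A_tx-A_{t-1}x+1_{J_{t-1}}Ux .
\end{equation}
Write $I_{[s,s']}:=I_s\cup\dots\cup I_{s'}$. A \emph{block of} $[s,s']$ is a connected component of $I_{[s,s']}$ for the relation of being linked.

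\begin{lemma}\label{blocks}
There are integers $\Delta\ge1$ and $n(r)\ge1$, with $\liminf\frac1r\log n(r)=0$, such that each block of $[s,s+r]$ has at most $n(r)\Delta^k$ elements in $I_{[s,s+k]}$, for all $s\in\Z$ and $0\le k\le r$.
\end{lemma}
\begin{proof}
The case $s<0$ follows from the case $s=0$. Let $s\ge0$ and $s_0:=\max(0,2\rho s-\rho)$. The vertices of a block lie in a single component of the subgraph induced on the dates $s_0,\dots,s_0+2\rho(r+2)$. Going backwards from date to date, we see that this component has at most $b(2\rho(r+2))D^e$ vertices of date $s_0+e$. The columns of $I_{[s,s+k]}$ have $e<2\rho(k+2)$. We can therefore take $\Delta:=D^{2\rho}$ and $n(r):=q\Delta^2b(2\rho(r+2))$.
\end{proof}

The next lemma rests on the usual commutator estimate with a slowly varying cut-off, as in \cite{Te,SS}.

\begin{lemma}\label{scalar}
There are $C>0$ and $\theta\in(0,1)$ such that, for all $a\in\ell^1(I)$, $t\in\Z$ and $k,L\in\N_*$,
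\[
\dist(A_ta,Q)\le C\Big(\theta^k\|a\|_{I_{t-k}}+\theta^L\|a\|_{I_{t+L}}+\sum_{s=t-k}^{t+L-1}\|Ua\|_{J_s}\Big).
\]
\end{lemma}
\begin{proof}
Fix $c>c(T)$ and a positive integer $h\ge2c\|T\|$, and put $\theta:=2^{-1/h}$.

Suppose that $\xi\in\Ima T$ vanishes on $I_s$ for $|s-t|>r$. Choose $z$ with $Tz=\xi$ and $\|z\|_\infty\le c\|\xi\|_\infty$. Let $\chi:\Z\to[0,1]$ be $\frac1h$-Lipschitz, equal to $1$ for $|s-t|\le r$ and to $0$ for $|s-t|\ge r+h$. Define $z':=\chi(s)z$ on $J_s$. The columns of $I_s$ are met only by rows of $J_{s-1}\cup J_s$, and $\chi(s)\xi=\xi$ on $I_s$. Hence
\[
\|\xi-Tz'\|_\infty\le\|T\|\,\|z\|_\infty/h\le\|\xi\|_\infty/2 .
\]
Moreover $\xi-Tz'$ belongs to $\Ima T$ and vanishes on $I_s$ for $|s-t|>r+h$. We iterate this step, starting from $r=1$, and add the successive $z'$. It follows that each $\xi\in\Ima T$ supported in $I_{t+1}$ has a preimage $z$ with
\begin{equation}\label{decay}
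|z_j|\le4c\,\theta^{|s-t|}\|\xi\|_\infty\qquad(j\in J_s).
\end{equation}

Now let $\zeta\in Q^\perp=\Ker T$ with $\|\zeta\|_\infty\le1$. Let $\zeta'$ equal $\zeta$ on $\bigcup_{s\le t}J_s$ and $0$ elsewhere. Then $\xi:=T\zeta'$ is supported in $I_{t+1}$. With $z$ as in \eqref{decay}, put $\zeta^-:=\zeta'-z$ and $\zeta^+:=\zeta-\zeta^-$. Both belong to $\Ker T$ and are bounded by $C$. In addition, $|\zeta^+|\le C\theta^k$ on $J_{t-k}$ and $|\zeta^-|\le C\theta^L$ on $J_{t+L}$. By \eqref{flux},
\[
\langle\zeta^\pm,A_sa\rangle-\langle\zeta^\pm,A_{s-1}a\rangle=-\langle\zeta^\pm,1_{J_{s-1}}Ua\rangle .
\]
Sum this identity over $t-k<s\le t$ for $\zeta^+$, and over $t<s\le t+L$ for $\zeta^-$. This bounds $|\langle\zeta,A_ta\rangle|$ by the right-hand side of the lemma. The supremum over $\zeta$ is $\dist(A_ta,Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dated}]
We verify \eqref{ineq}. Let $x\in\ell^1(I,E)$ be finitely supported and let $k,L\in\N_*$. Put
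\[
r:=k+L+1,\qquad n:=\Delta\,n(r),\qquad N:=n\Delta^k,\qquad\epsilon:=\theta^L\|x\|+r\|Ux\| .
\]
For $B\subset I$, write $x_B:=1_Bx$, and let $\langle B\rangle$ be the linear span of the $x_i$, $i\in B$.

\emph{Step 1: the fluxes are close to $Q\otimes E$.} Let $t\in\Z$ and let $B$ be a block of $[t-k,t+L]$. By Lemma \ref{blocks}, the spaces $F:=\langle B\cap I_{t-k}\rangle$ and $H:=\langle B\cap I_{[t-k,t]}\rangle$ have dimensions at most $n$ and $N$. Lemma \ref{auer} gives
\[
A_tx_B=\sum_{l=1}^nA_t(\varphi_l\circ x_B)\otimes e_l+\sum_{l=1}^NA_t(\psi_l\circ x_B)\otimes f_l .
\]
We apply Lemma \ref{scalar} to each term, noting that $\psi_l\circ x_B$ vanishes on $I_{t-k}$. We obtain
\[
A_tx_B=\gamma_{t,B}+\alpha_{t,B}+\beta_{t,B},
\]
where $\gamma_{t,B}\in Q\otimes H$, where $\alpha_{t,B}$ takes its values in $F$, and where
\begin{gather*}
\|\alpha_{t,B}\|\le Cn\big(\theta^k\|x_B\|_{I_{t-k}}+\epsilon_{t,B}\big),\qquad
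\|\beta_{t,B}\|\le CnN\epsilon_{t,B},\\
\epsilon_{t,B}:=\theta^L\|x_B\|_{I_{t+L}}+\sum_{s=t-k}^{t+L-1}\|Ux_B\|_{J_s}.
\end{gather*}
All these terms vanish when $x_B=0$, so only finitely many are nonzero. For $t-k\le s<t+L$, a row of $J_s$ meets at most one block $B$, so $\sum_B\|Ux_B\|_{J_s}=\|Ux\|_{J_s}$. Therefore
\begin{equation}\label{sums}
\sum_{t,B}\|\alpha_{t,B}\|\le Cn(\theta^k\|x\|+\epsilon),\qquad\sum_{t,B}\|\beta_{t,B}\|\le CnN\epsilon .
\end{equation}

\emph{Step 2: a telescopic decomposition of $Ux$.} For a block $O$ of $[t-k-1,t+L]$, put
\[
y_{t,O}:=U(1_{I_t}x_O)-\sum_{B\subset O}\gamma_{t,B}+\sum_{B'\subset O}\gamma_{t-1,B'} .
\]
Here $B$ runs over the blocks of $[t-k,t+L]$, and $B'$ over those of $[t-k-1,t+L-1]$. Each of these lies in exactly one $O$, so $\sum_{t,O}y_{t,O}=Ux$.

We have $y_{t,O}\in Q\otimes H$, where now $H:=\langle O\cap I_{[t-k-1,t]}\rangle$ has dimension at most $N$. By \eqref{flux}, $y_{t,O}=y'+y''$ with
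\begin{align*}
y'&:=\sum_{B\subset O}\alpha_{t,B}-\sum_{B'\subset O}\alpha_{t-1,B'},\\
y''&:=1_{J_{t-1}}Ux_O+\sum_{B\subset O}\beta_{t,B}-\sum_{B'\subset O}\beta_{t-1,B'} .
\end{align*}
The values of $y'$ lie in $F:=\langle O\cap I_{[t-k-1,t-k]}\rangle$, which has dimension at most $n$. Apply Lemma \ref{auer} to this pair $F,H$. The scalar sequences $\varphi_l\circ y_{t,O}$ and $\psi_l\circ y_{t,O}=\psi_l\circ y''$ belong to $Q$. Hence
\[
\pi(y_{t,O})\le n\|y_{t,O}\|+(n+1)N\|y''\|\le n\|y'\|+3nN\|y''\| .
\]
Summing over $t$ and $O$ and using \eqref{sums}, we find
\[
\pi(Ux)\le Cn^2\theta^k\|x\|+Cn^2N^2\epsilon
\le Cn^4\big(\theta^k+\Delta^{2k}\theta^L\big)\|x\|+Cn^2N^2r\|Ux\| .
\]

\emph{Step 3: choice of $k$ and $L$.} Fix $\nu\in\N_*$ with $\Delta^2\theta^\nu\le\theta$. For large $r$ take
\begin{equation}\label{choice}
k:=\lfloor(r-1)/(\nu+1)\rfloor,\qquad L:=r-1-k\ge\nu k .
\end{equation}
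The coefficient of $\|x\|$ is then at most $C\,n(r)^4\theta^k$, whose lower limit is $0$. Lemma \ref{crit} ends the proof.
\end{proof}

The two lengths $k$ and $L$ play different roles. Towards the past, the error has a small rank, and the decay $\theta^k$ absorbs it. Towards the future, the error has a rank exponential in $k$, and we absorb it by taking $L$ much larger than $k$.

\section{Graphs without dates}
In this section we replace the dates by an arbitrary ordering of the vertices. The graphs are more general, but the operators are more restricted.

In a finite graph with a linear order, $u$ is \emph{weakly $r$-reachable} from $v$ when some walk of length at most $r$ from $v$ to $u$ has $u$ as its least vertex. The \emph{weak colouring number} $\wcol_r$ of Kierstead and Yang \cite{KY} is the least $n$ such that, for some order, at most $n$ vertices are weakly $r$-reachable from each vertex. For an infinite graph we take the supremum over the finite subgraphs.

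\begin{theorem}\label{colour}
Let $\Gamma$ have bounded degree and let $T$ be local. Suppose that:
\begin{enumerate}
\item[(a)] $\liminf_{r\to\infty}\frac1r\log\wcol_r(\Gamma)=0$;
\item[(b)] $T$ is surjective or, more generally, $\Ima T$ is closed and has a topological complement of the form $\{y:\forall v,\ y_v\in W_v\}$, where the $W_v$ are subspaces of $\R^q$.
\end{enumerate}
Then $T$ splits.
\end{theorem}

Complements of the form (b) are those used in \cite{Bl2}. The partition in Step 2 below comes from the neighbourhood covers of Grohe, Kreutzer and Siebertz \cite{GKS}.

\begin{proof}
Let $P$ act at each $v$ as the orthogonal projection onto $W_v$. The operator $(z,z')\mapsto(1-P)Tz+Pz'$ is local and surjective, with kernel $\Ker T\times\Ker P$. If this kernel is complemented, so is $\Ker T$. We may thus assume that $T$ is surjective. Then $\|a\|\le c\|Ua\|$ on $\ell^1(I)$ for some $c$. Define $\theta\in(0,1)$ by $c\|U\|(\theta^{-1}-1)=\frac12$.

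\emph{Step 1: an order on the columns.} We regard $I$ as a graph, whose edges join linked columns. Let $\Delta$ bound the cardinality of its balls of radius $1$. Let $x\in\ell^1(I,E)$ have finite support $I_0$, let $r=k+L+1$ with $k,L\in\N_*$, and put $r':=(2r+1)\rho$.

Order the $\rho$-neighbourhood in $\Gamma$ of the vertices of $I_0$ optimally for $\wcol_{r'}$. For $i\in I_0$, let $i^*$ be the least vertex within distance $\rho$ of the vertex of $i$. Order $I_0$ so that $i\mapsto i^*$ is nondecreasing. If $i$ is weakly $r$-reachable from $i'$ in $I_0$, then $i^*$ is weakly $r'$-reachable from the vertex of $i'$. So at most
\[
n:=q(D+1)^\rho\wcol_{r'}(\Gamma)
\]
elements of $I_0$ are weakly $r$-reachable from any given one. By (a), $\liminf\frac1r\log n=0$.

\emph{Step 2: a partition.} For $w\in I_0$, let $Z_w$ be the set of the $i\in I_0$ whose ball of radius $k$ in the graph $I_0$ has $w$ as its least element. These sets partition $I_0$, and $|Z_w|\le N:=\Delta^k$. We keep only the nonempty ones. Let $d_w$ be the distance to $Z_w$ in the graph $\{i\in I_0:i\ge w\}$. Put
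\begin{gather*}
B_w:=\{i\ge w:d_w(i)\le L\},\qquad R_w:=\{i\ge w:d_w(i)=L+1\},\\
S_w:=\{i<w:\ i\text{ is linked to an element of }B_w\},
\end{gather*}
and let $J_w$ be the set of the rows meeting $B_w$.

Each element of $Z_w$ is joined to $w$ by a walk of length at most $k$ in $\{i\ge w\}$. So $w$ is weakly $r$-reachable from each element of $B_w\cup R_w$, and each element of $S_w$ is weakly $r$-reachable from $w$. Consequently $|S_w|\le n$. Moreover each column belongs to at most $n$ sets $B_w\cup R_w$ and to at most $\Delta n$ sets $S_w$, and each row belongs to at most $\Delta n$ sets $J_w$.

\emph{Step 3: a scalar estimate.} Let $a\in\ell^1(I)$ be supported in $I_0$. Put $g:=\theta^{d_w}$ on $B_w$ and $g:=0$ elsewhere. For $j\in J_w$, let $g_j$ be the largest value of $g$ on the columns met by $j$. If $j$ meets $i\in B_w$, then $g(i)\le g_j\le\theta^{-1}g(i)$. Therefore
\[
\|ga\|\le c\|U(ga)\|\le c\sum_{j\in J_w}g_j\,|(U1_{B_w}a)_j|+\tfrac12\|ga\| .
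\]
For $j\in J_w$ we have $(U1_{B_w}a)_j=(Ua)_j-\sum_{i\in S_w\cup R_w}u_{ji}a_i$. If $j$ meets $R_w$, then $g_j=\theta^L$. If $j$ meets $S_w$, then $g_j\le\theta^k$, since no element smaller than $w$ is within distance $k$ of $Z_w$ in $I_0$. As $g=1$ on $Z_w$, we get
\[
\|a\|_{Z_w}\le C\big(\theta^k\|a\|_{S_w}+\theta^L\|a\|_{R_w}+\|Ua\|_{J_w}\big).
\]

\emph{Step 4: conclusion.} Apply Lemma \ref{auer} with $F$ spanned by the $x_i$, $i\in S_w$, and $H$ spanned by the $x_i$, $i\in Z_w$. Use Step 3 for the sequences $\varphi_l\circ x$ and $\psi_l\circ x$. The latter vanish on $S_w$, so
\[
\|x\|_{Z_w}\le Cn\,\theta^k\|x\|_{S_w}+CnN\big(\theta^L\|x\|_{R_w}+\|Ux\|_{J_w}\big).
\]
Summing over $w$ gives
\[
\|x\|\le Cn^2\big(\theta^k+\Delta^k\theta^L\big)\|x\|+Cn^2N\|Ux\| .
\]
Choose $k$ and $L$ as in \eqref{choice}, with the present $\Delta$ and $\theta$. For a suitable $r$, independent of $E$ and $x$, the coefficient of $\|x\|$ on the right is at most $\frac12$. Then $\|x\|\le K\|Ux\|$ with $K$ independent of $E$ and $x$. Since $\pi(Ux)\le\|U\|\,\|x\|$, Lemma \ref{crit} applies.
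\end{proof}

\begin{example}
Condition (a) holds for the following graphs of bounded degree.
\begin{enumerate}
\item[(i)] Graphs whose balls have uniformly subexponential cardinality. Any order can be used.
\item[(ii)] Planar graphs, and graphs which exclude a fixed finite minor. For these, $\wcol_r$ is bounded by a polynomial in $r$ \cite{HOQRS}.
\item[(iii)] Connected Gromov hyperbolic graphs. Order the vertices by their distance $|v|$ to a base point $o$. Let $u$ be weakly $r$-reachable from $v$, and let $v'$ be the point with $|v'|=|u|$ on a fixed geodesic from $o$ to $v$. Along the chain formed by $v'$ and the walk from $v$ to $u$, consecutive Gromov products are at least $|u|-\frac12$. The iterated four-point inequality, with constant $\delta$, gives $d(u,v')\le1+2\delta\lceil\log_2(r+1)\rceil$. There are at most $r+1$ possible points $v'$, so $\wcol_r$ is polynomially bounded.
\end{enumerate}
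\end{example}

On a doubling space, Tessera (\cite{Te}, Theorem 1.1) shows that a banded matrix $U$ which is bounded below on one $\ell^p$ is bounded below on all of them, and that $(U^*U)^{-1}U^*$ is a bounded left inverse. See also \cite{ABK,SS}. He points out that this independence of $p$ fails on the $3$-regular tree (\cite{Te}, Section 1.4). Theorems \ref{dated} and \ref{colour} show that splitting survives there.

\section{A counterexample}
In this section we describe the graphs of limited memory and build a constraint which cannot be linearized.

Let $\Phi\subset\N_*$ be the set of the \emph{forgetting dates}. For $t\in\N$ put
\[
m(t):=|\Phi\cap[1,t]|,\qquad M_t:=\{s\in\N: m(t)<s\le t\},\qquad V_t:=\{0,1\}^{M_t}.
\]
An element of $V_t$ lists the shocks which are remembered at date $t$. The graph $\Gamma_\Phi$ has vertex set $V:=\bigsqcup_tV_t$. It joins $v\in V_t$ to its \emph{successors}, which are the $w\in V_{t+1}$ that agree with $v$ on $M_t\cap M_{t+1}$. This is a dated graph of degree at most $4$, and $\Gamma_\emptyset$ is the binary tree.

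The length $t-m(t)$ of the memory is nondecreasing. It is bounded if and only if $\Phi$ is cofinite. The upper Banach density of $\Phi$ is
\[
\delta(\Phi):=\lim_{r\to\infty}\frac1r\sup_t\big(m(t+r)-m(t)\big).
\]

By duality, Bourgain's uncomplemented copy of $\ell^1$ in $\ell^1$ \cite{Bo} provides a surjection of $\ell^\infty$ onto itself which does not split. We need such a surjection to be local on the prescribed graph $\Gamma_\Phi$, and we construct one directly.

\begin{proposition}\label{linear}
Suppose that $\Phi$ is not cofinite and that $\delta(\Phi)>0$. Then there is a surjective local operator $T:\ell^\infty(V,\R^{24})\to\ell^\infty(V,\R^{12})$ on $\Gamma_\Phi$ whose kernel is not complemented. Each $(Tz)_v$ involves only $v$ and its successors.
\end{proposition}
\begin{proof}
\emph{Step 1: a $4\times3$ matrix.} Let $S$ have the four rows $\frac12(1,\pm1,\pm1)$. We claim that $\|Sa\|_1\ge\|a\|_1$ for $a\in\R^3$. Both sides are unchanged when a coordinate of $a$ changes sign, so we may assume $a\ge0$. Then
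\[
2\|Sa\|_1=(a_1+a_2+a_3)+|a_1+a_2-a_3|+|a_1-a_2+a_3|+|-a_1+a_2+a_3|\ge2\|a\|_1 .
\]
Fix $k\in\N_*$ and put $\Omega_j:=[4]^j\times[3]^{k-j}$ for $0\le j\le k$. Let $S_j:\ell^1(\Omega_{j-1})\to\ell^1(\Omega_j)$ act by $S$ on the $j$-th coordinate. Summing over the other coordinates gives $\|S_ja\|\ge\|a\|$.

\emph{Step 2: the dates.} Fix an integer $\Lambda\ge2/\delta(\Phi)$ and put $\theta:=(4/5)^{1/\Lambda}$. These numbers do not depend on $k$. For each $t_*$, the function $r\mapsto\max_{t\ge t_*}(m(t+r)-m(t))$ is subadditive, and it differs by at most $t_*$ from the same function with $t_*=0$. By Fekete's lemma it is at least $\delta(\Phi)r$.

So there are arbitrarily large $t_0$ such that $(t_0,t_0+\Lambda k]$ contains at least $2k$ elements of $\Phi$. As $\Phi$ is not cofinite, we may also require $t_0-m(t_0)\ge2k$. For $j\in[k]$, let $t_j$ be the $2j$-th element of $\Phi$ after $t_0$. Then
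\begin{equation}\label{dates}
t_j\ge t_{j-1}+2,\qquad m(t_j)=m(t_0)+2j\le t_0,\qquad t_k-t_0\le\Lambda k .
\end{equation}
For $t_0\le t\le t_k$, let $j(t)$ be the largest $j$ with $t_j\le t$. For $t_0<t\le t_k$, let $S^{(t)}$ be $S_j$ if $t=t_j$, and the identity otherwise.

\emph{Step 3: a finite matrix.} For $a=(a_t)_{t_0\le t<t_k}$ with $a_t\in\ell^1(\Omega_{j(t)})$, put $a_{t_k}:=0$ and
\[
(U_ka)_t:=S^{(t)}a_{t-1}-\theta a_t\qquad(t_0<t\le t_k).
\]
By Step 1 and the triangle inequality,
\begin{equation}\label{below}
\|U_ka\|\ge(1-\theta)\|a\| .
\end{equation}
Now let $E:=\ell^\infty(\Omega_0)$, with canonical basis $(e_\iota)$. Define an $E$-valued sequence $x$ by $x_{t_0}(\iota):=e_\iota$ and $x_t:=\theta^{-1}S^{(t)}x_{t-1}$ for $t_0<t<t_k$. Then $\|x\|\ge3^k$. The sequence $U_kx$ vanishes except at date $t_k$, where it equals $\theta^{1+t_0-t_k}S_k\cdots S_1x_{t_0}$. Each of the $4^k$ entries of $S_k\cdots S_1x_{t_0}$ is a vector of $E$ with coordinates $\pm2^{-k}$. Hence
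\begin{equation}\label{bad}
\|U_kx\|\le\theta^{-\Lambda k}2^k\le(5/6)^k\|x\| .
\end{equation}

\emph{Step 4: placing $U_k$ on $\Gamma_\Phi$.} For $l\in[k]$, consider the pairs of shocks
\[
O_l:=\{m(t_l)-1,\ m(t_l)\},\qquad N_l:=\{t_l+1,\ t_l+2\}.
\]
By \eqref{dates} these $2k$ pairs are disjoint, and
\begin{equation}\label{registers}
\begin{gathered}
O_l\subset M_t\ \text{ for }t_0\le t\le t_{l-1},\qquad
N_l\subset M_t\ \text{ for }l<k,\ t_{l+1}\le t\le t_k,\\
(O_l\cup N_l)\cap M_{t_l}=\emptyset .
\end{gathered}
\end{equation}
Identify $[4]$ with $\{0,1\}^2$. For $\iota\in\Omega_j$, let $\omega_j(\iota)\in\{0,1\}^{\N_*}$ equal $\iota_l$ on $N_l$ for $l\le j$, equal $\iota_l$ on $O_l$ for $l>j$, and vanish elsewhere. We place the row and the column of $U_k$ of index $(t,\iota)$, when they exist, at the vertex $\omega_{j(t)}(\iota)|_{M_t}\in V_t$.

By \eqref{registers}, this vertex determines all the $\iota_l$ with $l\notin\{j(t),j(t)+1\}$. So each vertex receives at most $12$ rows and at most $12$ columns.

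The row $(t,\iota)$ can meet the column $(t,\iota)$, which lies at the same vertex, and some columns $(t-1,\iota')$. If $t$ is none of the $t_j$, then $\iota'=\iota$ and $j(t-1)=j(t)$. If $t=t_j$, then $\omega_{j-1}(\iota')$ and $\omega_j(\iota)$ differ only on $O_j\cup N_j$, which is disjoint from $M_t$. In both cases the vertex of the row is a successor of the vertex of the column.

\emph{Step 5: assembling.} We perform the construction for every $k$, on pairwise disjoint intervals $[t_0,t_k]$. Let $I:=V\times[12]$ and $J:=V\times[24]$. We label the columns placed at $v$, and likewise the rows placed at $v$, by distinct elements of $\{v\}\times[12]$. To each unused column $(v,l)$ we give a single nonzero entry, equal to $1$, in the row $(v,12+l)$.

The resulting matrix $U:\ell^1(I)\to\ell^1(J)$ has entries bounded by $1$, and it is bounded below by \eqref{below}. So $T:=U^*$ is surjective, and it has the announced form.

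Suppose that $\Ker T$ is complemented, so that $T$ has a bounded right inverse $R$. Let $x\in\ell^1(I,E)$, and choose a norm-one element $\xi$ of $\ell^\infty(I,E^*)=\mathcal L(E,\ell^\infty(I))$ with $\langle\xi,x\rangle=\|x\|$. Then
\[
\|x\|=\langle T\circ R\circ\xi,x\rangle=\langle R\circ\xi,Ux\rangle\le\|R\|\,\|Ux\| .
\]
For large $k$ this contradicts \eqref{bad}.
\end{proof}

\begin{theorem}\label{quadratic}
Suppose that $\Phi$ is not cofinite and that $\delta(\Phi)>0$. With $T$ as in Proposition \ref{linear}, define $G:\ell^\infty(V,\R^{24}\times\R^{12})\to\ell^\infty(V,\R^{12})$ by
\[
G(z,u):=Tz-u^2,
\]
where the square is taken coordinatewise. Then:
\begin{enumerate}
\item[(i)] each $DG(z,u)$ is local and surjective, and $c(DG(z,u))\le c(T)$;
\item[(ii)] $G$ is not linearizable at $0$;
\item[(iii)] $\{G=0\}$ is not a $C^1$ submanifold near $0$, even with an uncomplemented tangent space. Precisely, there is no $C^1$ homeomorphism $\psi$ from an open subset of a Banach space onto a neighbourhood of $0$ in $\{G=0\}$ such that $D\psi(\psi^{-1}(0))$ is bounded below.
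\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (i) follows from the formula $DG(z,u)(z',u')=Tz'-2uu'$.

The space $\Ker DG(0)=\Ker T\times\ell^\infty(I)$ is not injective, since $\Ker T$ is not. Let $\mathbf 1\in\ell^\infty(I)$ be the constant sequence, and choose $z_1$ with $Tz_1=\mathbf1$. The points $(s^2z_1,s\mathbf1)$ lie in $\{G=0\}$ and tend to $0$ with $s$. For $s\ne0$, the kernel of $DG$ at such a point is the graph of $T/(2s)$. It is isomorphic to $\ell^\infty(J)$, hence injective. So the kernels of $DG$ along $\{G=0\}$ are not mutually isomorphic on any neighbourhood of $0$. Proposition \ref{const}(ii) now gives (ii).

Suppose that $\psi$ is as in (iii). Restrict it to a small ball around $\psi^{-1}(0)$, on which $\psi$ is bi-Lipschitz and $D\psi$ is bounded below. For $h$ in this ball, $\Ima D\psi(h)\subset\Ker DG(\psi(h))$. Conversely, let $(z',u')$ belong to this kernel, and choose $z''$ with $Tz''=(u')^2$. The curve $\psi(h)+s(z',u')+s^2(z'',0)$ lies in $\{G=0\}$. For small $s$ it therefore equals $\psi(h_s)$, with $h_s-h=O(s)$. Thus
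\[
(z',u')=\lim_{s\to0}D\psi(h)\frac{h_s-h}{s},
\]
and this limit belongs to the closed space $\Ima D\psi(h)$. So all the kernels $\Ker DG(\psi(h))$ are isomorphic to the same Banach space, a contradiction.
\end{proof}

\begin{remark}\label{rate}
In Theorems \ref{dated} and \ref{colour}, the limit $0$ cannot be replaced by any positive bound. Indeed, the shocks indexed by $M_t\cap M_{t+r}$ are constant on each component of the subgraph of $\Gamma_\Phi$ induced on the dates $t,\dots,t+r$. Hence
\begin{equation}\label{br}
\log_2b(r)\le\sup_t|M_t\setminus M_{t+r}|=\sup_t\min\big(m(t+r)-m(t),\ t-m(t)\big).
\end{equation}
Ordering the vertices by date gives $\wcol_r\le(r+1)b(r)$. If $\Phi$ is the set of the positive multiples of an integer $N\ge2$, both quantities have exponential rate at most $(\log2)/N$, and Theorem \ref{quadratic} applies.
\end{remark}

\section{A variational problem with limited memory}
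In this section we return to problem $(P)$ on the graph $\Gamma_\Phi$, with the constraint written as $G(x)=0$.

\begin{theorem}\label{main}
Let $\Phi\subset\N_*$. The following three statements are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ is cofinite, or $\delta(\Phi)=0$.
\item[(ii)] For all $p,q$, every local operator $\ell^\infty(V,\R^p)\to\ell^\infty(V,\R^q)$ on $\Gamma_\Phi$ with closed image splits.
\item[(iii)] For all $p,q$, a $C^1$ mapping $G$ from a neighbourhood of $\hat x\in\ell^\infty(V,\R^p)$ into $\ell^\infty(V,\R^q)$ is linearizable at $\hat x$ whenever
\begin{enumerate}
\item[(A1)] $DG(\hat x)$ is local on $\Gamma_\Phi$, and
\item[(A2)] $c(DG(x))$ is bounded for $x$ near $\hat x$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), inequality \eqref{br} gives $\log b(r)=o(r)$, and Theorem \ref{dated} yields (ii). Statement (ii) implies (iii) by Proposition \ref{const}(i) and Theorem \ref{rank}. If (i) fails, Theorem \ref{quadratic} contradicts (iii).
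\end{proof}

Thus the rank theorem needs no splitting hypothesis under perfect recall, under bounded memory, or when a shock is forgotten at each square date. It needs one when a shock is forgotten every $N$ dates, however large $N\ge2$ may be. By Proposition \ref{const}(ii), condition (A2) cannot be weakened.

We end with the corresponding multiplier rule, which extends the conclusion of Theorem 6.1 of \cite{Bl2} to coupled constraints with finite-dimensional values.

\begin{corollary}
Suppose that $\Phi$ is cofinite or that $\delta(\Phi)=0$. Let $G$ be of class $C^1$ and satisfy {\rm(A1)} and {\rm(A2)} at a local maximizer $\hat x$ of $\Psi$ on $\{G=0\}$. Suppose that $\Psi$ is Fr\'echet differentiable at $\hat x$ and that $D\Psi(\hat x)\in\ell^1(V,\R^p)$. Then $D\Psi(\hat x)=\lambda\circ DG(\hat x)$ for some $\lambda\in\ell^1(V,\R^q)$.
\end{corollary}
\begin{proof}
Put $T:=DG(\hat x)$. By Theorem \ref{main}, Proposition \ref{const} and Theorem \ref{rank}, the element $D\Psi(\hat x)$ of $\ell^1(J)$ vanishes on $\Ker T=Q^\perp$. Since $Q$ is closed, $D\Psi(\hat x)\in Q=\Ima U$.
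\end{proof}

Theorem \ref{quadratic} limits the rank theorem only: its constraint has a surjective differential, so Lyusternik's multiplier rule still applies to it. We do not know whether condition (b) of Theorem \ref{colour} can be weakened to the closedness of the image.

\vskip2mm\noindent
{\bf Note on Proposition \ref{const}(ii).} Its assertion that the numbers $c(Df(x))$ are bounded needs the additional hypothesis that $\Ima Df(\hat x)$ is closed. Accordingly, the comment that (A2) cannot be weakened applies to mappings whose differential at $\hat x$ has closed image. The assertion on the kernels, which is the only part used in the proofs, holds as stated.

\end{document}
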